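# A grain of falsehood steers posterior-sampling AI agents to any outcome

Claude

*Autonomous unpublished manuscript*

## Abstract

AI agents in repeated markets can be modeled as posterior samplers: in each round they draw a hypothesis about their rivals and plan against it. With suitably well-specified priors, such agents approach Nash equilibrium just as expected-utility maximizers do. We prove that this guarantee does not survive arbitrarily small changes in the priors. Consider patient samplers in a repeated game in which each player can be rewarded by the others and no action profile is best for everyone. Whatever their priors, and for every $\delta>0$, moving prior mass $\delta$ to suitable hypotheses almost surely brings long-run play close to any prescribed distribution of action profiles. Play can be steered to an exact collusive Nash equilibrium, or to payoffs below minmax. One perturbation works for all computable priors at once, and voting over several samples is no defense. As a consequence, play never settles for topologically generic priors. By contrast, strict equilibria can be robust for maximizers, for myopic samplers, and at outcomes that are best for everyone.

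## 1 Introduction

Pricing, bidding and purchasing on online platforms are being handed to AI agents that meet the same rivals again and again. Anyone who wants to predict or regulate such a market needs to know where this interaction leads. To be useful, the answer should not depend on fine details of how each agent was trained.

Kang (2026) studies this problem with a model suited to language-model agents, posterior-sampling best response (PS-BR). An agent updates a prior over its opponents' strategies, draws one hypothesis from the posterior, and plans against that draw. Suppose the priors contain the true strategies and the posteriors identify them up to payoff equivalence. Then sampling stops mattering in the limit, and the argument of Kalai and Lehrer (1993) gives convergence to Nash play. This suggests that independently developed agents can produce stable markets without common post-training.

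No developer, however, controls a prior exactly. Models are trained on overlapping corpora, and a small amount of planted text can have a lasting effect on their beliefs (Zhang et al., 2024). This leads to our question:

> *Does the long-run behavior of posterior-sampling agents survive a small change in their priors?*

We show that a small change can dictate that behavior. Replace each prior $\pi_i$ by $(1-\delta)\pi_i+\delta\rho_i$, and call $\rho=(\rho_i)$ a *grain*. For patient agents whose interests conflict, we prove three results.

1. **Any outcome can be imposed.** For all priors, all $\delta>0$ and every distribution $\nu$ over action profiles, some grain almost surely brings the frequencies of play within $O(1-\lambda)$ of $\nu$, where $\lambda$ is the smallest discount factor. The error bound does not depend on $\delta$, and $\nu$ need not be individually rational.
2. **Equilibrium can be imposed exactly.** If $\nu$ is strictly individually rational, a grain makes the frequencies converge to $\nu$ and makes play eventually follow an exact Nash equilibrium. No grain-of-truth or identifiability assumption is used.
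3. **Generic priors do not converge.** For a residual set of priors in total variation, the frequencies of play almost surely return close to every distribution infinitely often.

The original priors may satisfy all of Kang's assumptions. There is no contradiction, because the perturbed priors need not. What fails is the idea that sampling is a harmless substitute for maximizing. Maximizers who have a grain of truth and uniformly strict incentives ignore every sufficiently small grain.

The main step is to show that a grain can take over every agent's posterior. This is difficult because the original priors are arbitrary. They may be impossible to refute, and they may adapt to whatever the grain causes. Meanwhile a false hypothesis loses weight whenever it is tested.

We use two cheap ways to change a sampler's behavior. One splits the same forecast into different hypotheses. The other promises a reward for an action that is rarely taken. In either case, another agent's grain predicts the change and gains weight. Both methods fail only when every agent confidently expects nearly its highest possible payoff, and conflicting interests prevent this from lasting.

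Section 2 reviews related work. Sections 3 and 4 give the model. Section 5 establishes the takeover, and Section 6 derives the main theorems. Section 7 identifies the robust cases. Proofs are in Appendix A.

## 2 Related works

**Bayesian learning.** Kalai and Lehrer (1993) derive Nash convergence from a grain of truth. Nachbar (1997, 2005) and Foster and Young (2001) show how demanding it is to combine prediction with optimization, and Norman (2022) recovers positive results by weakening learnability. Noguchi (2015) constructs priors under which smooth approximate optimizers reach approximate equilibrium. Leike, Taylor and Fallenstein (2016) and Wyeth et al. (2025) obtain convergence of Thompson samplers through reflective oracles.

These constructions prescribe the whole prior or hypothesis class, and they work across games. Ours depends on the game, but it prescribes only a $\delta$-fraction of the prior and it chooses the limit. Category arguments against Bayesian convergence go back to Freedman (1965). Our generic result holds even in games where maximizers converge on an open set of priors.

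**Sensitivity to priors.** Simchowitz et al. (2021) show that algorithms using $k$ posterior samples are stable in Bayesian decision problems. An error $\delta$ in the prior changes expected total reward over $T$ rounds by $O(kT^2\delta)$ when rewards are bounded. Dai, Chen and Qian (2026) study the long-run dynamics of one misspecified Thompson sampler with finitely many models. Frick, Iijima and Ishii (2023) find environments in which slight misspecification overturns learning. Weinstein and Yildiz (2013) select outcomes of infinite-horizon games by perturbing higher-order beliefs about payoffs. Here payoffs are fixed and known, and the perturbation is small in total variation.

**Self-fulfilling hypotheses.** The closest ideas are the secret handshake of Robson (1990) and the Gresham's law of Cho and Kasa (2017). In the latter, feedback from expectations lets an unstable asset-pricing model drive out a stable one. We obtain such a takeover against arbitrary priors and for arbitrary targets. Our hypotheses use extreme rewards and punishments, as do the dogmatic priors of Leike and Hutter (2015). We gain likelihood by betting against a forecaster, as in Shafer and Vovk (2001). The exceptional games in Section 7 are the common-interest games of Aumann and Sorin (1989).

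## 3 Setup

### 3.1 Infinitely repeated game

There are $N\ge2$ players. Player $i$ has a finite action set $A_i$ with $|A_i|\ge2$, a payoff function $u_i:A\to[0,1]$ on $A=\prod_jA_j$, and a discount factor $\lambda_i\in(0,1)$. Actions are publicly observed. Let $H$ be the set of finite histories, and let $h^t=(a^1,\dots,a^{t-1})$. Put
$$
\bar u_i=\max_a u_i(a),\qquad v_i=\min_{q\in\Delta(A_{-i})}\max_{a_i}u_i(a_i,q),\qquad \beta=\max_i(1-\lambda_i).
$$
Let $v_i^*\ge v_i$ be the minmax value when the opponents must mix independently. The two values coincide if $N=2$.

We write $\hat\nu_T\in\Delta(A)$ for the empirical distribution of $a^1,\dots,a^T$. Total variation distance is $\|\mu-\mu'\|=\sup_E|\mu(E)-\mu'(E)|$.

### 3.2 Beliefs

A *hypothesis* of player $i$ is a map $g:H\to\Delta(A_{-i})$. Its likelihood for a continuation $y=(y^1,\dots,y^n)$ of $h$ is
$$
\ell_g(y\mid h)=\prod_{s=1}^n g(hy^1\cdots y^{s-1})(y^s_{-i}),
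$$
and we write $\ell_g(h)=\ell_g(h\mid\emptyset)$. Two hypotheses *agree for $L$ periods after $h$* if they coincide at every $hy$ with $|y|<L$.

A *prior* $\pi$ is any Borel probability measure on hypotheses. Put $\ell_\pi(h)=\int\ell_g(h)\,\pi(dg)$. When this is positive, the posterior at $h$ is proportional to $\ell_g(h)\pi(dg)$. A prior is *cautious* if $\ell_\pi(h)>0$ for every $h$.

The *predictive* of $\pi$ is the hypothesis $\xi$ for which $\xi(h)$ is the posterior mean of $g(h)$. Then $\ell_\xi(y\mid h)$ is the mean of $\ell_g(y\mid h)$ under the posterior at $h$.

### 3.3 Subjective utility and Nash equilibrium

For $L\in\mathbb N\cup\{\infty\}$, let $Q_i^L(a_i;g,h)$ be the largest expectation of
$$
(1-\lambda_i)\sum_{0\le s<L}\lambda_i^s\,u_i(y^{s+1})
$$
against $g$, over continuation plans at $h$ that begin with $a_i$. Write $Q_i=Q_i^\infty$ and $V_i(g,h)=\max_{a_i}Q_i(a_i;g,h)$.

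We use Kang's notion of convergence. The weak distance between two laws on paths is the sum over $n\ge1$ of $2^{-n}$ times their total variation distance on the first $n$ rounds. *Nash convergence* occurs along a path if, for every $\varepsilon>0$ and all large $t$, the law of play after $h^t$ is within weak distance $\varepsilon$ of the law of some $\varepsilon$-Nash equilibrium of the repeated game.

## 4 Posterior-sampling agents

Each player has a planning horizon $L_i\in\mathbb N\cup\{\infty\}$, which we treat as part of the game. The *vote* of a hypothesis $g$ at $h$ is an action
$$
b_i(g,h)\in\arg\max_{a_i}Q_i^{L_i}(a_i;g,h).
$$
If $L_i<\infty$, ties are broken by a fixed order. If $L_i=\infty$, any measurable selection is allowed.

**Definition 1 (PS-BR with $k_i$ samples).** At each history, player $i$ draws $k_i\ge1$ fresh independent hypotheses from its posterior. A fixed, possibly random, rule maps their votes to one of the actions voted for, and the player takes that action. Players randomize independently. We write $F_i(p)$ for the law of the action when each vote has law $p$.

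The case $k_i=1$, $L_i=\infty$ is Kang's rule, applied afresh in each round. Finite horizons model the rollouts used in that paper's experiments. Larger $k_i$ covers majority voting over several reasoning traces.

**Definition 2 (Markets and grains).** A *market* specifies, for each player, a prior $\pi_i$, a weight $\delta_i\in(0,1)$ and a decision rule as above. We write $k=\max_ik_i$. A *grain* is a profile of priors $\rho=(\rho_i)$. In the *perturbed market*, player $i$ uses the prior $(1-\delta_i)\pi_i+\delta_i\rho_i$.

We assume nothing about the priors $\pi_i$. Sections 5 and 6 use two assumptions on the game. Let $m_i=\bar u_i$ if $L_i<\infty$, and let $m_i=\min_{a_i}\max_{a_{-i}}u_i(a_i,a_{-i})$ if $L_i=\infty$.

**Assumption 1 (Rewards and conflict).**
$$
\Gamma:=\min\Big\{\min_i(m_i-v_i),\ \min_{a\in A}\frac1N\sum_i\big(\bar u_i-u_i(a)\big)\Big\}>0 .
$$

**Assumption 2 (Patience).** We have $\beta\le\Gamma/8$, and $\lambda_i^{L_i}\le(1-\lambda_i)^2$ for every $i$.

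The first term in $\Gamma$ says that the opponents can give each player more than its minmax value. With an infinite horizon, they must be able to do so whichever action it takes. The second term says that no profile is best for everyone.

After normalization, all five stage games in Kang (2026) satisfy Assumption 1 with finite horizons. The Prisoner's Dilemma, the Battle of the Sexes and the Samaritan game also satisfy it with infinite horizons.

**Example (a handshake).** Take Kang's Prisoner's Dilemma in its original units. Mutual cooperation pays $3$, mutual defection pays $0$, and a lone defector gets $5$ while the other player gets $-5$. Let $\lambda_i=3/4$, $k_i=1$ and $L_i=\infty$. Each player gives weight $1-\delta$ to "the opponent always defects" and weight $\delta$ to one further hypothesis. Let $t$ be the first date at which player 1 cooperates.

- Player 1's further hypothesis is that player 2 defects through $t$, cooperates at $t+1$, and starts grim trigger at $t+2$.
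- Player 2's is that player 1 tosses a fair coin through $t$ and defects at $t+1$. It then starts grim trigger if player 2 cooperated at $t+1$, and otherwise defects forever.

Player 1's further hypothesis keeps weight $\delta$ until it is drawn, and it then prescribes cooperation. This refutes player 2's main hypothesis. Player 2 now cooperates, because $\frac14(-5)+\frac34\cdot3>0$, and this refutes player 1's main hypothesis. Thus the players almost surely end up cooperating forever. For small $\delta$, maximizers with the same priors defect forever.

The example depends on main hypotheses that a single observation refutes. The next section removes that dependence.

## 5 Takeover by a small grain

### 5.1 Building a grain from blocks

A *block* is a set of histories that all extend one of its members, the *root*, and that contains every history between the root and any member. A *program* consists of a partition of $H$ into blocks and, for each block and player, a finite lottery over hypotheses.

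A program defines a prior $\rho_i'$ as follows. Draw a hypothesis $g_B$ independently for each block $B$, and form the hypothesis that equals $g_B$ on $B$. Let $U_i$ be the point mass on the hypothesis that the opponents always play uniformly at random. Our grains have the form $\rho_i=\frac12\rho_i'+\frac12U_i$, so the perturbed priors are cautious.

Given a market, call the measure $\pi_i'=(1-\delta_i)\pi_i+\frac{\delta_i}2U_i$ the *incumbent*. Let $\xi_i$ be its predictive, which has full support at every history. Let $p_i(h)$ be the law of a vote drawn from its posterior. The posterior odds against the program are
$$
R_i(h)=\frac{\ell_{\pi_i'}(h)}{(\delta_i/2)\,\ell_{\rho_i'}(h)} .
$$

**Lemma 5.1 (Block accounting).** *Let $h$ be the root of $B$, with $\ell_{\rho_i'}(h)>0$. Suppose $hy'\in B$ for every proper prefix $y'$ of $y$, and $\mathbb E[\ell_{g_B}(y\mid h)]>0$. Then*
$$
R_i(hy)=R_i(h)\,\frac{\ell_{\xi_i}(y\mid h)}{\mathbb E[\ell_{g_B}(y\mid h)]}.
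$$
*Under the posterior of $\rho_i'$ at $hy$, the law of $g_B$ is its lottery reweighted by $\ell_{g_B}(y\mid h)$.*

In particular, a player whose lottery is the point mass on $\xi_i$ keeps its odds. Every lottery below has mean likelihood at least a positive multiple of $\ell_{\xi_i}$ across its block, so the odds stay finite.

### 5.2 Controlling votes and betting on them

A vote may depend on forecasts in later blocks, so we need hypotheses whose votes do not. Say that $g$ *forces* $E\subseteq A_i$ at $(h,L)$ if every hypothesis that agrees with $g$ for $L$ periods after $h$ votes in $E$ at $h$.

**Lemma 5.2 (Forcing).** *For each $\zeta\in(0,\frac12]$ there is $L=O(\log(1/\zeta))$, depending only on $\zeta$ and the game, such that the following hold at $(h,L)$ for all $i$, $h$ and $g$.*

- *(a) Command. Every action is forced by some hypothesis.*
- *(b) Promise. If $V_i(g,h)<\bar u_i-4\beta$, then for each $a_i$ some hypothesis forces $A_i\setminus\{a_i\}$, while coinciding with $g$ at $h$ and at all histories that follow $i$'s choice of $a_i$ at $h$.*
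- *(c) Lock. Some $\tilde g$ forces $b_i(g,h)$ and satisfies $\ell_{\tilde g}(\cdot\mid h)\ge(1-\zeta)\ell_g(\cdot\mid h)$.*
- *(d) Copy. There is a finite lottery over hypotheses, each forcing one action, whose forced action has law $p_i(h)$. Its mean likelihood is at least $(1-\zeta)\ell_{\xi_i}(y\mid h)$ whenever $|y|\le L$.*

Now let $j\ne i$ and $E\subseteq A_i$. A *bet* by $j$ at a root $h$ is a hypothesis that equals $\xi_j$ except at $h$, where it reweights the event $\{a_i\in E\}$. We say that $j$ bets if its lottery is the point mass on such a hypothesis.

**Lemma 5.3 (Bets).** *Let $x\in(0,1)$ be the probability of $\{a_i\in E\}$ under $\xi_j(h)$, and let $f$ be its actual probability.*

- *(a) For each $d\in(0,1]$, there is a bet that multiplies $R_j$ by at most $1-d^2/8$ in expectation whenever $f\ge x+d$.*
- *(b) If $\phi\in(0,1]$ and $x\le\phi/32$, there is a bet that multiplies $R_j$ by at most $1-f/2$ in expectation whenever $f\ge\phi$.*

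Neither bet requires knowing $f$ exactly. This is what lets us build the program forward in time.

### 5.3 From a small weight to a dominant weight

**Proposition 5.4 (Takeover).** *Fix a market, $\eta\in(0,\frac12]$, and a history $h_0$ whose odds $R_i(h_0)<\infty$ have been determined by earlier blocks. There is a finite family of finite blocks with lotteries, starting at $h_0$, with the following property. However the program is completed, conditional on $h_0$, play leaves these blocks with $\max_iR_i\le\eta$ with probability at least $1-\eta$.*

*For a fixed game, $k$ and $\eta$, every path leaves these blocks within $O(\bar R^{6k+2})$ periods, where $\bar R=2+2\sum_iR_i(h_0)/\eta$.*

The proof makes $\sum_iR_i$ a supermartingale. In each active block, one player's grain changes that player's behavior and another player's grain bets on the change. The gain from the bet exceeds the likelihood spent to produce the change.

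## 6 Zero-shot steering

Once the grain dominates, it prescribes a *script*: a deterministic path supported by an imagined punishment. On occasional *free dates*, the script calls for actions that the incumbents consider unlikely. The agents take those actions, so the script keeps outpredicting the incumbents.

If the script pays too little, it also promises a reward that may begin in any round. The reward never comes. For patient agents, however, a small probability per round is enough, and the free dates more than repay the lost likelihood.

**Theorem 6.1 (Any outcome).** *Let Assumptions 1 and 2 hold, let $\varepsilon\in(0,1]$, and suppose $\beta\le\varepsilon\Gamma/16$. For every $\nu\in\Delta(A)$ and every countable family of markets, there is a single grain such that, in each perturbed market of the family,*
$$
\limsup_{T\to\infty}\|\hat\nu_T-\nu\|\le\varepsilon\qquad\text{almost surely.}
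$$
*If $u_i(\nu)<v_i-\varepsilon$ for some $i$, then Nash convergence has probability zero.*

**Theorem 6.2 (Any strictly individually rational outcome, in exact equilibrium).** *Let Assumptions 1 and 2 hold. Suppose $u_i(\nu)\ge v_i^*+\gamma$ for all $i$, where $\gamma>0$, and $\beta\le\gamma/(4|A|+10)$. For every countable family of markets, there is a single grain such that the following hold almost surely in each perturbed market of the family.*

1. *$\hat\nu_T\to\nu$.*
2. *For all large $t$, the realized continuation $(a^t,a^{t+1},\dots)$ is the deterministic path of an exact Nash equilibrium.*
3. *The conditional probability of that continuation given $h^t$ tends to one.*

*In particular, Nash convergence has probability one.*

A family with one member covers completely arbitrary priors and weights. One may also take all markets with computable priors, rational weights and finitely described decision rules. The designer of the grain then needs to know the game, but not which of these agents will play it. In a Prisoner's Dilemma with patient agents, one grain makes all of them collude.

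Apart from a small failure probability, finitely many added hypotheses suffice. The phenomenon therefore occurs within Kang's finite-menu setting.

**Corollary 6.3 (Finite menus and polynomial time).** *Fix one market and $\eta'>0$, and let $\delta=\min_i\delta_i$. Under the hypotheses of either theorem, some finitely supported grain achieves its conclusion about the path of play with probability at least $1-\eta'$. On that event, play follows a script from date $C\delta^{-(6k+2)}$ onward, where $C$ does not depend on $\delta$ or on the priors.*

The grains are engineered. But they exist near every profile of priors, so they also determine what is topologically typical.

**Theorem 6.4 (Generic nonconvergence).** *Assume the hypotheses of Theorem 6.1 and fix the decision rules. Under total variation, the cautious prior profiles form a Baire space. For a residual set of them, almost surely,*
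$$
\liminf_{T\to\infty}\|\hat\nu_T-\nu\|\le2\varepsilon\qquad\text{for every }\nu\in\Delta(A).
$$
*If $\min_au_i(a)<v_i-2\varepsilon$ for some $i$, Nash convergence has probability zero for all these priors.*

## 7 Robust cases

The takeover uses sampling, planning and conflict. We now show that none of the three can be dropped. Assumptions 1 and 2 are not imposed here.

A *maximizer* plays the vote of its own predictive, so maximizers generate a deterministic path. For such a path, the grain-of-truth condition says that its likelihood stays bounded away from zero.

**Proposition 7.1 (Maximizers).** *Suppose that along the maximizers' path, for all $i$ and $t$, we have $\ell_{\pi_i}(h^t)\ge c>0$ and the chosen action exceeds every other action in $Q_i^{L_i}$ by at least $\gamma>0$. If every $\delta_i<c\gamma/2$, then no grain changes the path.*

Take a strict Nash equilibrium of the stage game, and priors that put all their mass on the opponents always playing it. Every prior near such a point mass is a perturbation of it by a small grain. Maximizers therefore play the equilibrium forever on a nonempty open set of cautious priors, in contrast with Theorem 6.4.

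**Proposition 7.2 (Myopia and common interest).** *Let $a^*$ be a stage-game equilibrium at which every unilateral deviation loses at least $\gamma>0$. Let $\pi_i$ be the point mass on "the opponents always play $a^*_{-i}$". Suppose that each player has either $L_i=1$ or $u_i(a^*)=\bar u_i$. Then, for every grain, the samplers play $a^*$ forever with probability at least*
$$
1-\sum_i\frac{2k_i\delta_i}{\gamma(1-\lambda_i)^2(1-\delta_i)} .
$$

These results give a dichotomy. Suppose each player's stage payoffs are distinct and $m_i>v_i$; the second condition follows from the first when horizons are finite. If some profile is best for everyone, it is a strict equilibrium, and Proposition 7.2 protects it at every discount factor. Otherwise $\Gamma>0$, and sufficiently patient agents can be steered from every profile of priors.

## 8 Conclusion

Sampling and maximizing agree in the limit when the posterior concentrates, but they treat unlikely hypotheses differently. A maximizer with strict incentives never acts on one. A sampler eventually can, and in a game its action becomes evidence for the other players. For patient agents with conflicting interests, this lets an arbitrarily small part of the priors determine the long-run outcome. A stability guarantee for such agents must therefore control the tails of their priors or change their decision rule.

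Our results have limits. Every agent must carry its part of the grain. The grain depends on the game and may be very complex, and the version for a countable family need not be computable. Theorem 6.2 concerns the path of play, as Kang's theorem does. Genericity in Theorem 6.4 is topological. Whether particular language models can be given such grains is an empirical question that we do not address.

## References

Aumann, R. J. and S. Sorin (1989). Cooperation and bounded recall. *Games and Economic Behavior* 1.

Cho, I.-K. and K. Kasa (2017). Gresham's law of model averaging. *American Economic Review* 107.

Dai, X., D. Chen and Y. Qian (2026). Dynamic decision-making under model misspecification: A stochastic stability approach. arXiv:2602.17086.

Foster, D. P. and H. P. Young (2001). On the impossibility of predicting the behavior of rational agents. *PNAS* 98.

Freedman, D. A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *Annals of Mathematical Statistics* 36.

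Frick, M., R. Iijima and Y. Ishii (2023). Belief convergence under misspecified learning: A martingale approach. *Review of Economic Studies* 90.

Kalai, E. and E. Lehrer (1993). Rational learning leads to Nash equilibrium. *Econometrica* 61.

Kang, E. H. (2026). Reasonably reasoning AI agents avoid game-theoretic failures in zero-shot, provably. arXiv:2603.18563.

Leike, J. and M. Hutter (2015). Bad universal priors and notions of optimality. *COLT*.

Leike, J., J. Taylor and B. Fallenstein (2016). A formal solution to the grain of truth problem. *UAI*.

Nachbar, J. H. (1997). Prediction, optimization, and learning in repeated games. *Econometrica* 65.

Nachbar, J. H. (2005). Beliefs in repeated games. *Econometrica* 73.

Noguchi, Y. (2015). Bayesian learning, smooth approximate optimal behavior, and convergence to ε-Nash equilibrium. *Econometrica* 83.

Norman, T. W. L. (2022). The possibility of Bayesian learning in repeated games. *Games and Economic Behavior* 136.

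Robson, A. J. (1990). Efficiency in evolutionary games: Darwin, Nash and the secret handshake. *Journal of Theoretical Biology* 144.

Shafer, G. and V. Vovk (2001). *Probability and Finance: It's Only a Game!* Wiley.

Simchowitz, M., C. Tosh, A. Krishnamurthy, D. Hsu, T. Lykouris, M. Dudík and R. E. Schapire (2021). Bayesian decision-making under misspecified priors with applications to meta-learning. arXiv:2107.01509.

Weinstein, J. and M. Yildiz (2013). Robust predictions in infinite-horizon games: An unrefinable folk theorem. *Review of Economic Studies* 80.

Wyeth, C., M. Hutter, J. Leike and J. Taylor (2025). Limit-computable grains of truth for arbitrary computable extensive-form (un)known games. arXiv:2508.16245.

Zhang, Y. et al. (2024). Persistent pre-training poisoning of LLMs. arXiv:2410.13722.

## Appendix A. Proofs

Fix $L_0$ with $\lambda_i^{L_0}\le\beta$ for all $i$. Player $i$'s *reward* forecast is the point mass on $\bar a_{-i}$, where $u_i(\bar a)=\bar u_i$. Its *punishment* forecast is a minimizer in the definition of $v_i$. Repeated forever, these forecasts have values $\bar u_i$ and $v_i$, and $\bar u_i-v_i\ge\Gamma$.

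We use two elementary bounds. If $g$ and $g'$ agree for $L$ periods after $h$, then
$$
|Q_i(a_i;g,h)-Q_i(a_i;g',h)|\le\lambda_i^L. \tag{1}
$$
Also $Q_i^{L_i}\le Q_i\le Q_i^{L_i}+\lambda_i^{L_i}$, so Assumption 2 gives
$$
Q_i(b_i(g,h);g,h)\ge V_i(g,h)-(1-\lambda_i)^2\ge V_i(g,h)-\beta. \tag{2}
$$

### A.1 Takeover

**Proof of Lemma 5.1.** No proper prefix of $h$ lies in $B$. So for the assembled hypothesis $g$, the likelihood $\ell_g(h)$ is independent of $g_B$. Moreover $\ell_g(hy)=\ell_g(h)\ell_{g_B}(y\mid h)$. Both claims follow from Bayes' rule and the identity $\ell_{\pi_i'}(hy)=\ell_{\pi_i'}(h)\ell_{\xi_i}(y\mid h)$. ∎

**Proof of Lemma 5.2.** Let $L$ be the least integer that is at least $L_0$, is at least every finite $L_i$, and satisfies $\lambda_i^L<\zeta\Gamma/4$ for all $i$.

(a) Forecast the reward forever after the chosen action, and the punishment forever after any other. The chosen action has value at least $\bar u_i-\beta$, and the others have value at most $v_i+\beta$. By (1), any hypothesis that agrees for $L$ periods has a gap of at least $\Gamma-4\beta>\beta$. Now apply (2).

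(b) Modify $g$ so that it forecasts the reward forever after every action other than $a_i$. Those actions have value at least $\bar u_i-\beta$, while $a_i$ has value below $\bar u_i-4\beta$. By (1), any hypothesis that agrees for $L$ periods has a gap greater than $\beta$. Again apply (2).

(c) If $L_i<\infty$, take $\tilde g=g$. Otherwise let $a_i=b_i(g,h)$ and $V=V_i(g,h)$. Let $\sigma$ be a pure optimal plan against $g$ that starts with $a_i$.

Define a hypothesis $g^+$, arbitrary at $h$, as follows. After the first action $a_i$, it forecasts at each history $h'$ a profile maximizing $u_i(\sigma(h'),\cdot)$. After any other first action, it forecasts the punishment forever.

From $h$ on, let $\tilde g$ be the predictive of the belief that gives weights $1-\zeta$ and $\zeta$ to $g$ and $g^+$ at $h$. Define it arbitrarily where both likelihoods vanish. Then $\ell_{\tilde g}(\cdot\mid h)=(1-\zeta)\ell_g(\cdot\mid h)+\zeta\ell_{g^+}(\cdot\mid h)$, and the value of each plan mixes in the same way. Using $\sigma$ for the first bound,
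$$
Q_i(a_i;\tilde g,h)\ge(1-\zeta)V+\zeta(m_i-\beta),\qquad
Q_i(a_i';\tilde g,h)\le(1-\zeta)V+\zeta(v_i+\beta)\quad(a_i'\ne a_i).
$$
The gap is at least $\zeta\Gamma/2>2\lambda_i^L$. Votes are exact maximizers when $L_i=\infty$, so (1) shows that $\tilde g$ forces $a_i$.

(d) Partition the incumbent's posterior at $h$ according to the vote. The mean of a bounded finite-dimensional random vector lies in the convex hull of its range. Hence, in each class of positive mass, the conditional mean of $(\ell_g(y\mid h))_{|y|\le L}$ is a finite convex combination of the vectors of members of that class. Weight these members accordingly, and replace each by its lock from (c). ∎

**Proof of Lemma 5.3.** (a) Multiply $\xi_j(h)$ by $1+Z$, where $Z=\theta(\mathbf 1_E-x)$ and $\theta=d/4$. The result is a probability distribution. By Lemma 5.1, the odds are multiplied by $1/(1+Z)\le1-Z+2Z^2$. The expectation of this is at most $1-\theta d+2\theta^2=1-d^2/8$.

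(b) Multiply $\xi_j(h)$ by $1-\theta+\theta\mathbf 1_E/x$, where $\theta=\phi/8$. The odds are multiplied by at most $x/\theta\le\frac14$ on $E$, and by at most $1+2\theta$ off $E$. The expectation is at most $1-\frac34f+\frac14\phi\le1-f/2$. ∎

**Proof of Proposition 5.4.** Let $\Phi=\sum_iR_i$, and set
$$
r=\frac{\eta}{2048k},\qquad w=\frac1{1+\bar R},\qquad \alpha=\frac r{8\bar R},\qquad \phi=(w\alpha)^k,
$$
$$
\tau=\min\Big\{\frac\phi{32},\ \min_i\frac{(1-\lambda_i)^2}N\Big\},\qquad d=\frac{\tau\,(w/k)^k}{k+1},\qquad c_0=\frac{rd^2}{16},\qquad \zeta=\frac{c_0}{2\bar R}.
$$
Note that $c_0\le\min\{\eta/256,\ r\phi/4\}$. Take $L$ from Lemma 5.2.

We build blocks forward from $h_0$. Let $h$ be the next prospective root. Stop if $\max_iR_i(h)\le\eta$ or $\Phi(h)>\bar R$. Otherwise put $a_i^\circ=b_i(\xi_i,h)$ for each $i$, and use the first of the four cases below that applies.

In Cases 1–3 the block is $\{hy:|y|<L\}$, and we call it *active*. Any player not mentioned uses the point mass on its own $\xi$. At $h$, each sample of player $i$ comes from the program with probability $w_i=1/(1+R_i)\ge w$.

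*Case 1: some $R_i<r$.* Choose $j$ with $R_j>\eta$, so that $j\ne i$. Choose an action $a_i$ to which $\xi_j(h)$ gives probability at most $\frac12$. Player $i$'s lottery is $\xi_i$ with probability $1/(8k)$, and otherwise the command for $a_i$. Thus $R_i$ grows by a factor of at most $8k$.

A sample fails to be the command with probability at most $r+1/(8k)\le1/(4k)$. So $i$ plays $a_i$ with probability at least $\frac34$. Player $j$ uses the bet of Lemma 5.3(a) with gap $\frac14$. The expected change in $\Phi$ is at most
$$
8kr-\eta/128=-\eta/256\le-c_0 .
$$

In the remaining cases, every $R_i\ge r$.

*Case 2: for some $i\ne j$, either the probability $x$ that $\xi_j(h)$ gives to $a_i^\circ$ is below $1-\tau$, or $F_i(p_i(h))(a_i^\circ)<\frac12$.* Identify an action with its point mass, and define
$$
P(s)=F_i\big((1-s)p_i(h)+s\,a_i^\circ\big)(a_i^\circ)-x .
$$
This is a polynomial of degree at most $k$, and $P(1)=1-x$.

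We claim that $|P(s)|\ge d$ for some $s\in[0,w]$. Lagrange interpolation at $0,w/k,\dots,w$ gives
$$
|P(1)|\le(k+1)(k/w)^k\max_{[0,w]}|P|.
$$
This proves the claim if $x<1-\tau$. Otherwise $|P(0)|>\frac12-\tau\ge d$.

Fix such an $s$. Player $i$'s lottery is the lock of $\xi_i$ with probability $s/w_i$, and otherwise a draw from the copy. Each vote then has law exactly $(1-s)p_i(h)+s\,a_i^\circ$. The odds $R_i$ grow by a factor of at most $1/(1-\zeta)\le1+2\zeta$.

Player $j$ uses the bet of Lemma 5.3(a) on $\{a_i^\circ\}$ or on its complement, according to the sign of $P(s)$. The expected change in $\Phi$ is at most
$$
2\zeta\bar R-rd^2/8=-c_0 .
$$

*Case 3: some $i$ has $V_i(\xi_i,h)<\bar u_i-4\beta$.* With probability $\alpha$, player $i$'s lottery is the promise built from $\xi_i$ that forces $E=A_i\setminus\{a_i^\circ\}$. Otherwise it is $\xi_i$.

Let $f$ be the actual probability of $E$. All of $i$'s samples are promises with probability at least $\phi$, so $f\ge\phi$. The odds $R_i$ are unchanged off $E$, and they grow by a factor of at most $1+2\alpha$ on $E$.

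Choose any $j\ne i$. Since Case 2 does not apply, $\xi_j(h)$ gives $E$ probability at most $\tau\le\phi/32$. Player $j$ uses the bet of Lemma 5.3(b). The expected change in $\Phi$ is at most
$$
2\alpha f\bar R-rf/2=-rf/4\le-c_0 .
$$

*Case 4: none of the above.* Call $h$ *quiet*. The block is $\{h\}$ and every player uses its $\xi_i$, so the odds do not change. All of $i$'s samples come from the incumbent with probability at least $(r/2)^k$. Given this, $i$ plays $a_i^\circ$ with probability at least $\frac12$. Thus the profile $a^\circ$ is played with probability at least $q=\big((r/2)^k/2\big)^N$.

*Quiet histories cannot persist.* Let $n$ be the least integer with $n\ge1/(\beta(1-\lambda_i))$ for all $i$. Suppose $h_1,\dots,h_n$ are all quiet, where $h_{t+1}$ is $h_t$ followed by $a^\circ(h_t)$. Fix $i$ and write $V_t=V_i(\xi_i,h_t)$.

At $h_t$, the forecast $\xi_i$ gives $a_{-i}^\circ$ probability at least $1-N\tau\ge1-(1-\lambda_i)^2$. With (2), this gives
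$$
V_t\le(1-\lambda_i)u_i(a^\circ(h_t))+\lambda_iV_{t+1}+2(1-\lambda_i)^2 .
$$
Sum over $t\le n$ and divide by $n(1-\lambda_i)$. Since $V_t\ge\bar u_i-4\beta$ for $t\le n$, we obtain
$$
\frac1n\sum_{t=1}^nu_i(a^\circ(h_t))\ge\bar u_i-4\beta-2\beta-\frac1{n(1-\lambda_i)}\ge\bar u_i-7\beta .
$$
Averaging over $i$ gives $\Gamma\le7\beta$, which contradicts Assumption 2. Hence, from any root at which we have not stopped, one of the next $n$ blocks is active with probability at least $q^n$.

*Conclusion.* Let $\Phi_l$ be the value of $\Phi$ after $l$ blocks, frozen upon stopping. It is a nonnegative supermartingale. So it ever exceeds $\bar R$ with probability at most $\Phi_0/\bar R\le\eta/2$. Moreover,
$$
\mathbb E\Phi_{l+n}\le\mathbb E\Phi_l-c_0q^n\Pr(\text{not stopped after }l\text{ blocks}).
$$
Take $K=\lceil\bar R/(c_0q^n)\rceil$ and sum over $l=0,n,\dots,(K-1)n$. The probability of not having stopped after $Kn$ blocks is at most $\Phi_0/(Kc_0q^n)\le\eta/2$. We end the construction after $Kn$ blocks in any case.

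None of these estimates depends on how the program is completed. Finally, $1/d=O(\bar R^{3k})$, so $K=O(\bar R^{6k+1})$ and $L=O(\log\bar R)$. This gives the stated duration. ∎

### A.2 Steering

**Lemma A.1.** *Almost surely on the event of Nash convergence, $\liminf_Tu_i(\hat\nu_T)\ge v_i$ for all $i$.*

*Proof.* Let $W_t$ be $i$'s actual expected discounted payoff after $h^t$. Every $\varepsilon$-Nash equilibrium pays at least $v_i-\varepsilon$, and discounted payoffs are uniformly continuous in the weak distance. So Nash convergence implies $\liminf_tW_t\ge v_i$.

The variables $(1-\lambda_i)u_i(a^t)+\lambda_iW_{t+1}-W_t$ are bounded martingale differences, so their averages tend to zero almost surely. After telescoping, this says that $u_i(\hat\nu_T)-\frac1T\sum_{t\le T}W_t\to0$. ∎

**Proof of Theorems 6.1 and 6.2.**

*Step 1: the script.* Choose a sequence $z^1,z^2,\dots$ in $A$ as follows. Let $z^t$ be any profile $a$ that has occurred fewer than $t\nu(a)$ times before date $t$. After $t$ dates, each count exceeds $t\nu(a)$ by at most one. Hence the frequencies of $z$ converge to $\nu$, and
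$$
\Big|\sum_{s\le t}\big(u_i(z^s)-u_i(\nu)\big)\Big|\le|A|. \tag{3}
$$

Choose a set $D$ of free dates and a number $\kappa$:

- For Theorem 6.1, let $J=\lceil1/\varepsilon\rceil$, $D=\{J,2J,3J,\dots\}$ and $\kappa=1/(4J)\ge\varepsilon/8$.
- For Theorem 6.2, let $J=\lceil2/\gamma\rceil$, $D=\{J,4J,9J,\dots\}$ and $\kappa=0$.

In both cases
$$
S:=\sum_{t\ge1}2^{-|D\cap[1,t)|}(1-\kappa)^{-(t-1)}<\infty .
$$
In the first case this follows from $(1-\kappa)^J\ge\frac34$.

Given a market and a history $h_*$, define the script $y^1,y^2,\dots$ recursively. For $t\notin D$, put $y^t=z^t$. For $t\in D$ and each $i$, let $y^t_{i+1}$ be an action of player $i+1$ (modulo $N$) to which $\xi_i(h_*y^1\cdots y^{t-1})$ gives probability at most $\frac12$.

The *script block* has root $h_*$. It contains all histories $h_*y^1\cdots y^{t-1}$. For each history $h'$ that ends with a first departure from the script, it also contains $h'$ and its extensions by fewer than $L_0$ rounds.

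Player $i$'s *script hypothesis* is defined as follows. On the script, it forecasts $y^t_{-i}$ with probability $1-\kappa$ and some other profile with probability $\kappa$. After a first departure, it forecasts the punishment if $i$ took part in that departure, and the reward otherwise.

*Step 2: the script hypothesis votes for the script.* Let $g$ coincide with it on the block, and consider any history on the script. By (1), departing has value at most $v_i+2\beta$. By (2), it suffices to show that following has value greater than $v_i+3\beta$.

For Theorem 6.1, let $W$ be the infimum over $t$ of $Q_i(y^t_i;g,h_*y^1\cdots y^{t-1})$. Then $W\ge\lambda_i[\kappa(\bar u_i-\beta)+(1-\kappa)W]$. Since $\beta/\kappa\le\Gamma/2$ and $\beta\le\Gamma/16$,
$$
W\ge\frac{\lambda_i\kappa}{1-\lambda_i+\lambda_i\kappa}(\bar u_i-\beta)\ge\bar u_i-\beta-\frac\beta\kappa\ge v_i+7\beta .
$$

For Theorem 6.2, any $n$ consecutive dates contain at most $1+n/J$ free dates. By (3), the script pays at least $n(u_i(\nu)-1/J)-2|A|-1$ over those dates. A normalized discounted payoff equals $(1-\lambda_i)^2\sum_{n\ge1}\lambda_i^{n-1}X_n$, where $X_n$ is the sum of the first $n$ payoffs. So from every date the script is worth at least
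$$
u_i(\nu)-\gamma/2-(2|A|+1)\beta\ \ge\ v_i^*+4\beta. \tag{4}
$$

*Step 3: one attempt.* An *attempt aimed at a market* first runs the blocks of Proposition 5.4 for that market, with parameter $\eta$. At each history $h_*$ where play leaves them, it starts a script block. There, each player's lottery is $\xi_i$ with probability $\eta$, and otherwise the script hypothesis.

Suppose this market is the true one and $\max_iR_i(h_*)\le\eta$. Each free date multiplies the likelihood of $\xi_i$ by at most $\frac12$. By Lemma 5.1, after $t-1$ rounds on the script, the posterior odds against the script hypothesis are at most
$$
\frac{2\eta}{1-\eta}\,2^{-|D\cap[1,t)|}(1-\kappa)^{-(t-1)} .
$$
By Step 2, a first departure requires some sample that is not the script hypothesis. A union bound over dates, players and samples bounds its probability by $4NkS\eta$. Thus, from any starting history, the attempt ends in a script that is followed forever with probability at least
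$$
1-(1+4NkS)\eta. \tag{5}
$$

*Step 4: repeated attempts.* List the markets of the family in a sequence in which each appears infinitely often. Aim the $l$th attempt at the $l$th market, choosing $\eta$ so that (5) is at least $\frac12$. The first attempt starts at the empty history. Whenever play leaves a script block, the next attempt starts.

The odds that an attempt uses are computed from its own market and from the blocks already built. They are finite at every root. This recursion therefore defines one program, and hence one grain, without reference to which market is true.

Now fix a true market in the family. Each attempt aimed at it, if reached, is the last attempt with probability at least $\frac12$. So there is almost surely a last attempt, and play follows its script forever. That attempt may be aimed at another market. This does not matter, because the remaining arguments allow arbitrary actions on free dates.

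*Step 5: conclusions.* For Theorem 6.1, the free dates have density $1/J\le\varepsilon$, which gives the bound on $\hat\nu_T$. The last claim follows from Lemma A.1.

For Theorem 6.2, the free dates have density zero, so $\hat\nu_T\to\nu$. Consider the profile that follows a tail of the script and forever minmaxes the first unilateral deviator. A deviation yields at most $v_i^*+\beta$, so by (4) this profile is a Nash equilibrium.

Finally, there are only countably many paths consisting of a root followed by its script. The realized path is therefore almost surely an atom of the law of play. The probability of $h^t$ decreases to the mass of that atom, so the atom's conditional probability tends to one. ∎

**Proof of Corollary 6.3.** Run a single attempt from the empty history, with $(1+4NkS)\eta\le\min\{\eta',\frac12\}$. Enlarge each script block to contain all extensions of its root. The program now has finitely many blocks, so the grain has finite support. The success probability follows from (5). Since $\sum_iR_i(\emptyset)\le2N/\delta$, Proposition 5.4 gives the time bound. ∎

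**Proof of Theorem 6.4.** Prior profiles form a complete metric space under total variation. Each condition $\ell_{\pi_i}(h)>0$ is open. The cautious profiles are thus a countable intersection of open sets in a complete metric space, and so form a Baire space. On this space each posterior depends continuously on the priors, and hence so does the probability of each finite history.

For $n\ge1$ and $\nu\in\Delta(A)$ with rational coordinates, let $O_{n,\nu}$ be the set of cautious profiles for which
$$
\Pr\big(\|\hat\nu_T-\nu\|<2\varepsilon\big)>1-1/n\quad\text{for some }T\ge n .
$$
This set is open by continuity. It is dense by Theorem 6.1, applied with arbitrarily small weights.

Take a profile in the intersection of all these sets. For each rational $\nu$ and each $n$, the probability that $\|\hat\nu_T-\nu\|<2\varepsilon$ for some $T\ge n$ exceeds $1-1/n'$ for every $n'\ge n$. It therefore equals one. This proves the claim for all rational $\nu$ simultaneously, and by density for all $\nu$.

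For the last assertion, let $\nu$ be the point mass on a profile minimizing $u_i$, and apply Lemma A.1. ∎

### A.3 Robust cases

**Proof of Proposition 7.1.** On the original path, the posterior weight of the grain is at most $\delta_i/(\delta_i+(1-\delta_i)c)\le\delta_i/c<\gamma/2$. A plan's value against the predictive is the posterior average of its values against the hypotheses. Each $Q_i^{L_i}$ therefore changes by less than $\gamma/2$, and the chosen action is the same. Induction on $t$ completes the proof. ∎

**Proof of Proposition 7.2.** Fix $i$ and a hypothesis $g$. Let $\ell_t$ be its likelihood after $t-1$ rounds of $a^*$, and put
$$
D_t=\sum_{n\ge0}\lambda_i^n(\ell_t-\ell_{t+n+1}).
$$
Suppose that $\ell_t>0$ and that $g$ votes against $a_i^*$ at date $t$. We claim that $\gamma\ell_{t+1}\le D_t$.

If $L_i=1$, deviating loses at least $\gamma$ with probability $\ell_{t+1}/\ell_t$ and gains at most $1$ otherwise. So $\gamma\ell_{t+1}\le\ell_t-\ell_{t+1}\le D_t$.

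If $u_i(a^*)=\bar u_i$, compare each plan with receiving $\bar u_i$ in every round of the horizon. Always playing $a_i^*$ falls short by at most $(1-\lambda_i)D_t/\ell_t$. Deviating now falls short by at least $(1-\lambda_i)\gamma\ell_{t+1}/\ell_t$. The claim follows in this case too.

Since also $\gamma(\ell_t-\ell_{t+1})\le D_t$, we get $\ell_t\le2D_t/\gamma$ at every such date. Telescoping gives
$$
\sum_tD_t\le\sum_{n\ge0}(n+1)\lambda_i^n=(1-\lambda_i)^{-2}.
$$

Along the path of $a^*$, the original hypothesis has likelihood one and votes for $a_i^*$. So a sample at date $t$ votes against $a_i^*$ with probability at most
$$
\frac{\delta_i}{1-\delta_i}\int\ell_t\,\mathbf 1\{g\text{ votes against }a_i^*\text{ at }t\}\,\rho_i(dg).
$$
Summing over dates, samples and players gives the stated bound. ∎
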